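# Sparse Correlation Matrices of Unknown Sparsity: Sharp Risk and the Price of Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The positive definite estimator of Cui, Leng and Sun recovers a $p\times p$ correlation matrix with $s$ nonzero off-diagonal entries with squared Frobenius error $O_p(s\log p/n)$. A convex estimator is proposed that improves this bound without knowledge of $s$. It needs $q>4$ moments, with no relation between $q$ and the dimension. When $p$ is polynomial in $n$, its expected error is $O(s\log(ep^2/s)/n)$ for every $s$. The best leading term available without knowing $s$ is shown to be $4\kappa s\log p/n$ for $s\le p$ and $2\kappa s\log(p^2/s)/n$ for $p\ll s\ll p^2$, where $\kappa$ is a kurtosis parameter. Thus the price of adaptation rises to a factor of two at $s=p$ and disappears for $s\gg p$. With only four moments, the factor $\log p$ cannot be removed adaptively.

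*Keywords:* Adaptation; Correlation matrix; Minimax risk; Positive definiteness; Sorted $\ell_1$ penalty.

## 1. Introduction

Correlation matrices describe the dependence among variables in a way that is free of their units. Suppose that $x_1,\dots,x_n\in\mathbb R^p$ are independent draws from a distribution $F$ whose correlation matrix $R^0$ has at most $s$ nonzero off-diagonal entries. The sample correlation matrix $R_n$ makes no use of this sparsity and is inaccurate when $p$ is large.

Thresholding is the standard remedy (Bickel and Levina (2008); Cai and Liu (2011)). Rothman (2012), Xue et al. (2012) and Liu et al. (2014) combined it with positive definiteness. Cui et al. (2016) studied the SEC estimator, which minimizes $\frac12\|R-R_n\|_F^2+\rho|R|_1$ over the correlation matrices with $R\succeq\varepsilon I$. Their Theorem 2 states that

$$\|\hat R-R^0\|_F^2=O_p\Big(\frac{s\log p}{n}\Big), \tag{1}$$

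either under sub-Gaussian tails, or under more than $4\gamma+4$ moments when $p\le cn^\gamma$. Their choice of $\rho$ does not involve $s$.

Later work has widened the scope of this rate. Avella-Medina et al. (2018) and Ke et al. (2019) constructed robust pilot estimators with entrywise error $O_p(\sqrt{\log p/n})$ under fourth moments. Das et al. (2026) obtained (1) for general losses and nonconvex penalties. In the other direction, Rigollet and Tsybakov (2012) proved a Gaussian lower bound of order $s\log(ep^2/s)/n$ when $s\log p=O(n)$. It matches (1), up to unspecified constants, when $s\le p^{2-c}$.

More is known for a sparse vector observed in independent Gaussian noise. There the exact minimax risk (Donoho et al. (1992)) is attained without knowing the sparsity, by false discovery rate thresholding (Abramovich et al. (2006)) or by the sorted $\ell_1$ penalty (Bogdan et al. (2015); Su and Candès (2016)). These results do not carry over to correlations. Even for uncorrelated variables, large groups of entries of $R_n$ can fluctuate together and imitate a signal.

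In this paper we determine what this dependence costs. We construct one estimator that improves the rate in (1), needs only $q>4$ moments whenever $\log p=o(n)$, and has the best possible leading constant up to an arbitrarily small slack. That constant changes at $s\asymp p$, because positive semidefiniteness limits the groups just described to $O(s+p)$ entries. To our knowledge, neither the adaptive upper bound nor this transition has been established before.

Section 2 defines the estimator and Section 3 comments on its computation. Section 4 states the results and Section 5 concludes. The appendix contains all proofs.

## 2. Estimation with a Sorted Penalty

Index the $N=p(p-1)/2$ pairs by $a=(i,j)$, $i<j$. Let $\hat z_{lj}=(x_{lj}-\bar x_j)/\hat\sigma_j$, where $\hat\sigma_j^2=n^{-1}\sum_l(x_{lj}-\bar x_j)^2$ and $0/0=0$. Define

$$\hat r_a=\frac1n\sum_{l=1}^n\hat z_{li}\hat z_{lj},\qquad \hat v_a=\frac1n\sum_{l=1}^n\hat z_{li}^2\hat z_{lj}^2,\qquad W_a^2=\max\Big\{1,\frac{\hat v_a}{1+2\hat r_a^2}\Big\}.$$

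The $\hat r_a$ are the ordinary sample correlations. Weighting an entry by its estimated variability is an idea of Cai and Liu (2011).

Let $|W\circ R|_{(1)}\ge\dots\ge|W\circ R|_{(N)}$ be the ordered values of $W_a|R_a|$. We replace the SEC penalty by a weighted form of the sorted norm of Bogdan et al. (2015):

$$\hat R=\arg\min_R\ \frac12\sum_a(R_a-\hat r_a)^2+\frac1{\sqrt n}\sum_{j=1}^Nt_j|W\circ R|_{(j)},\quad\text{such that } R\succeq\varepsilon I,\ R_{ii}=1. \tag{2}$$

Any $0<\varepsilon\le n^{-1/2}$ may be used. Put

$$\Lambda=\frac n{\log p},\qquad h=\frac{\log(np)}{\log\Lambda}.$$

For a slack $\theta\in(0,1]$ and a large integer $A$, we take

$$t_j^2=(2+\theta)(\ell_j+Ah),\qquad \ell_j=\begin{cases}\log (p^2),& j\le Ap,\\ \log(p^2/j),& Ap<j\le p^2.\end{cases} \tag{3}$$

The usual sorted penalty decreases from its first term. Ours is flat over the first $Ap$ terms, and Theorem 2 will show that the resulting loss is unavoidable.

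## 3. Computation

The objective in (2) is strongly convex, so $\hat R$ is unique, and it is a positive definite correlation matrix by construction. With $t_{N+1}=0$,

$$\sum_jt_j|W\circ R|_{(j)}=\sum_j(t_j-t_{j+1})\min_{u\in\mathbb R}\Big\{ju+\sum_a(W_a|R_a|-u)_+\Big\}.$$

Hence (2) is a convex quadratic semidefinite program of size polynomial in $p$. No search over $s$ is needed.

## 4. Statistical Properties

Let $Z_1,\dots,Z_p$ be the coordinates of a draw from $F$, standardized by their unknown means and variances, and write $R^0=(r_{ij})$. Fix $q\ge4$, $\kappa\ge1$ and $K\ge\kappa^{q/2-1}E|N(0,1)|^q$. Let $\mathcal F_q(s)$ consist of the distributions with at most $s$ nonzero off-diagonal correlations such that

$$E|Z_j|^q\le K\ \text{ for all } j,\qquad EZ_i^2Z_j^2\le\kappa(1+2r_{ij}^2)\ \text{ for all } i\ne j.$$

A bound on the $q$th moments implies the second condition for some $\kappa$, so that condition serves only to name the constant. Gaussian distributions have $\kappa=1$. Nothing is assumed about the eigenvalues of $R^0$. For an estimator $\tilde R$, set

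$$\mathcal R_q(\tilde R,s)=\sup_{F\in\mathcal F_q(s)}E\|\tilde R-R^0\|_F^2,\qquad L=\log(p^2/s).$$

Throughout, $n,p\to\infty$ with $\log p=o(n)$, and $s$ is any sequence of even integers in $[2,p(p-1)]$. Then $1\le h=o(\log p)$, and $h$ is bounded if $p\le cn^\gamma$. In the omitted regime $\log p\asymp n$, the identity matrix already satisfies (1).

**Theorem 1.** *Let $q>4$ and $\theta\in(0,1]$. For every fixed integer $A\ge A_0(q,K,\theta)$, the estimator defined by (2) and (3) has the following properties.*

*a. For all $s$, $\ \mathcal R_q(\hat R,s)=O\{s(L+h)/n\}$.*

*b. For all $s$, $\ \mathcal R_q(\hat R,s)\le(4+2\theta+o(1))\,\kappa s\log p/n$.*

*c. If $s/p\to\infty$ and $L/h\to\infty$, then $\ \mathcal R_q(\hat R,s)\le(2+\theta+o(1))\,\kappa sL/n$.*

Either tail condition of Cui et al. (2016) implies our moment conditions. Part b gives (1) in expectation, with an explicit constant, and allows nearly exponential dimension under polynomial tails. Part a is $o(s\log p/n)$ whenever $s=p^{2-o(1)}$. For $p\le cn^\gamma$ it reads $O(s\log(ep^2/s)/n)$, so no logarithm remains at $s\asymp p^2$.

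The condition $L/h\to\infty$ holds for all $s\le p^{2-c}$, and for all $s=o(p^2)$ if $p\le cn^\gamma$. The moment bounds enter the estimator only through $A$, which does not affect the leading terms in b and c.

We turn to optimality. Call an estimator *calibrated* if

$$\mathcal R_q(\tilde R,0)\le p^{o(1)}/n,$$

that is, if it is accurate when the variables are uncorrelated. Any estimator that satisfies (1) in expectation over $\mathcal F_q(2)$ is calibrated, whatever its constant. In particular, $\hat R$ is calibrated.

**Theorem 2.** *Let $\tilde R$ be any estimator. It may depend on $s$ and need not be positive definite.*

*a. If $L\to\infty$, then $\mathcal R_q(\tilde R,s)\ge(2-o(1))\,\kappa sL/n$. For $\kappa=1$ this holds even over the Gaussian members of the class.*

*b. If $\tilde R$ is calibrated and $s=O(p)$, then*

$$\mathcal R_q(\tilde R,s)\ge(2-o(1))\frac{\kappa s}n\Big(L+\frac{\log s}{\lceil s/p\rceil}\Big).$$

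*For $s\le p$ the right side equals $(4-o(1))\,\kappa s\log p/n$.*

*c. Let $q=4$ and $\kappa>1$. If $\tilde R$ is calibrated, $s\ge p$ and $s\log p=o(n)$, then*

$$\mathcal R_4(\tilde R,s)\ge(2-o(1))(\kappa-1)\,s\log s/n.$$

Parts a and b match Theorem 1c and, for $s\le p$, Theorem 1b. Part c shows that the assumption $q>4$ is necessary: at $q=4$ and $\kappa>1$, no estimator satisfies Theorem 1a for all $s$ once $n\gg p^2\log p$.

To summarize, define the *price of adaptation* along a sequence $s$ as the infimum, over calibrated estimators, of the limit superior of the ratio of $\mathcal R_q(\tilde R,s)$ to the minimax risk over $\mathcal F_q(s)$.

**Corollary 1.** *Let $q>4$ and $L/h\to\infty$. The minimax risk is $(2+o(1))\kappa sL/n$, and the following hold.*

*i) If $s\le p$ and $\log s/\log p\to\beta$, the price of adaptation is $2/(2-\beta)$.*

*ii) If $\liminf\log s/\log p>0$, the price is $1$ if and only if $s/p\to\infty$.*

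*iii) Over Gaussian distributions the price is always $1$. The choice $\ell_j=\log(p^2/j)$ for all $j$ gives risk at most $(2+\theta+o(1))sL/n$.*

The price is not caused by heavy tails or poor conditioning. The distributions used for Theorem 2b are bounded, and all eigenvalues of their correlation matrices tend to one. It arises because uncorrelated variables need not be independent.

## 5. Conclusion

A studentized and sorted penalty improves the guarantee (1) in its rate, its moment conditions and its constant, while keeping convexity and positive definiteness. The best constant available without knowing the sparsity changes when the average number of correlations per variable becomes unbounded.

Two ranges remain open. For $p<s=O(p)$ we have shown that the price of adaptation lies in $(1,2]$, but have not found its value. For $L=O(h)$ we have only the upper bounds of Theorem 1a and 1b. The lower bounds for calibrated estimators concern expected loss, and we do not claim them for bounds in probability.

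## Appendix

In Lemmas 1–5 we assume $q>4$. All statements are for sufficiently large $n$, and all $o(1)$ terms are uniform over the class, the pairs and the stated ranges of parameters. Constants depend only on $q,K,\theta$, except that $C$ may also depend on $A$ in the proof of Theorem 1. Put

$$\omega=\min(q/4,2),\qquad \omega'=\frac{\omega}{\omega-1},\qquad \delta=\frac{\theta}{10(2+\theta)},$$

so that $(1-5\delta)(2+\theta)/2=1+\theta/4$.

Let $S=\{a:r_a\ne0\}$, so $|S|\le s/2$, and call the other pairs *null*. Write $T_a=\sqrt n|\hat r_a|/W_a$. Let $\pi$ number the pairs from $1$ to $N$: first those in $S$ in decreasing order of $W_a|r_a|$, then the null pairs in decreasing order of $T_a$.

The first lemma uses the familiar bound on a proximal error by the distance to a subdifferential; see Oymak and Hassibi (2016).

**Lemma 1.** *Let $\Phi=\sum_{a\notin S}\hat r_a^21\{T_a>t_{\pi(a)}\}$. For any nonincreasing positive sequence $(t_j)$,*

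$$\frac{\|\hat R-R^0\|_F}{\sqrt2}\le2\varepsilon\sqrt{|S|}+\Big\{\sum_{a\in S}(\hat r_a-r_a)^2\Big\}^{1/2}+\Big\{\frac1n\sum_{a\in S}W_a^2t_{\pi(a)}^2\Big\}^{1/2}+\Phi^{1/2}.$$

*Proof.* Identify matrices with their vectors of upper triangular entries. The matrix $R^*=(1-\varepsilon)R^0+\varepsilon I$ is feasible, has support $S$, and satisfies $|R^*-R^0|_2\le\varepsilon\sqrt{|S|}$.

Put $\lambda_a=t_{\pi(a)}W_a/\sqrt n$. Let $G_a=\lambda_a\,\mathrm{sgn}(r_a)$ on $S$, and for null $a$ let $G_a$ be the point of $[-\lambda_a,\lambda_a]$ nearest to $\hat r_a$. By the rearrangement inequality, $\langle G,R\rangle$ is at most the penalty at $R$, with equality at $R^*$. So $G$ is a subgradient at $R^*$, and $R^*$ solves (2) when $\hat r$ is replaced by $R^*+G$.

Proximal maps are nonexpansive, so $|\hat R-R^*|_2\le|\hat r-R^*-G|_2$. The triangle inequality completes the proof. □

Since the estimator is location and scale invariant, we may assume that the observations are copies of $Z$. A bar denotes a sample mean. For $a=(i,j)$ put

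$$Y_a=Z_iZ_j,\quad v_a=EY_a^2,\quad V_a=\overline{Y_a^2},\quad \sigma_a=\hat\sigma_i\hat\sigma_j,\quad u_j=\bar Z_j/\hat\sigma_j.$$

Note that $E|Y_a|^{q/2}\le K$. From $x_{lj}=\hat\sigma_j(\hat z_{lj}+u_j)$ we obtain, when $\sigma_a>0$,

$$\hat r_a=\bar Y_a/\sigma_a-u_iu_j,\qquad \big|\sqrt{V_a}/\sigma_a-\sqrt{\hat v_a}\big|\le|u_i|+|u_j|+|u_iu_j|. \tag{4}$$

We use the binomial bound $P(H\ge z)\le(e\,EH/z)^z$. Large summands will be handled by counting them and applying the Cauchy–Schwarz inequality, as is customary for self-normalized sums (Shao (1997)).

**Lemma 2.** *There is an event $\mathcal G$ with $P(\mathcal G^c)\le(np)^{-3}$ on which, for all $j$ and $a$,*

$$\hat\sigma_j^2\ge1-o(1),\qquad u_j^2=o(\sqrt{h/n}),\qquad V_a\ge v_a-o(1).$$

*Moreover, $E(\hat r_a-r_a)^21_{\mathcal G}\le C/n$ and $\|W_a^21_{\mathcal G}\|_{L^\omega}\le\kappa+o(1)$.*

*Proof.* Let $x=5\log(np)=o(n)$. Capping $Z_j^2$ or $Y_a^2$ at $(n/x)^{1/4}$ changes its mean by $o(1)$. Hoeffding's inequality then gives $\overline{Z_j^2}\ge1-o(1)$ and $V_a\ge v_a-o(1)$, each with probability at least $1-e^{-x}$.

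Next split $Z_j$ according to whether $|Z_j|\le\sqrt{n/x}$. The bounded part has mean at most $\sqrt{x/n}$ in absolute value. By Bernstein's inequality, its sample mean is at most $C\sqrt{x/n}$ in absolute value with probability at least $1-2e^{-x}$. The expected number of remaining terms is at most $x$, so there are at most $8x$ of them with probability at least $1-e^{-x}$. They then contribute at most $(8x\overline{Z_j^2}/n)^{1/2}$ to $|\bar Z_j|$.

Let $\mathcal G$ be the intersection of these events. Its complement has probability at most $Cp^2e^{-x}\le(np)^{-3}$. On $\mathcal G$ we have $(\bar Z_j)^2\le C(x/n)\overline{Z_j^2}$, so $\hat\sigma_j^2\ge(1-o(1))\overline{Z_j^2}$ and $u_j^2\le Cx/n$. Also $x/n=o(\sqrt{h/n})$, because $\log(np)\log\Lambda=o(n)$.

By (4), on $\mathcal G$,

$$|\hat r_a-r_a|\le C\big(|\bar Y_a-r_a|+|\hat\sigma_i^2-1|+|\hat\sigma_j^2-1|+|\bar Z_i\bar Z_j|\big),$$

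and each term has second moment $O(1/n)$. Again by (4), $\hat v_a\le(1+o(1))V_a+o(1)$ on $\mathcal G$, and hence

$$W_a^2\le\kappa+C\big(|V_a-v_a|+|\hat r_a-r_a|\big)+o(1).$$

The inequality of von Bahr and Esseen (1965) states that $E|\sum_l\zeta_l|^\omega\le2\sum_lE|\zeta_l|^\omega$ for independent centered variables and $1\le\omega\le2$. It gives $E|V_a-v_a|^\omega\le Cn^{1-\omega}$, which proves the last claim. □

For a level $t>0$ with $t^2\le7\log p$, define

$$y=n/t^2\ge\Lambda/7,\qquad c_q=\frac{q-4}{2q+4},\qquad\tau=y^{1/2-c_q}.$$

Then $\tau^{-q/2}=y^{-1-c_q}$. For null $a$, put $\beta_a=\max(1,v_a)^{1/2}$ and

$$X_a=\beta_a^{-1}\big(Y_a1\{|Y_a|\le\tau\}-EY_a1\{|Y_a|\le\tau\}\big).$$

Thus $EX_a=0$, $EX_a^2\le1$ and $|X_a|\le2\tau$.

**Lemma 3.** *There is $C_0\ge8$ with the following property. For each $t$ with $C_0h\le t^2\le7\log p$, there is an event $\mathcal G_t\subset\mathcal G$ with $P(\mathcal G_t^c)\le2(np)^{-3}$ on which every null pair with $T_a>t$ satisfies*

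$$|\hat r_a|\le C|\bar X_a|\quad\text{and}\quad\sqrt n|\bar X_a|>(1-\delta)t.$$

*Proof.* Let $\eta=\delta/4$, and let $H_a$ count the observations with $|Y_a|>\tau$. Then $EH_a\le Kt^2y^{-c_q}$, so

$$P(H_a\ge\eta^2t^2)\le(eK\eta^{-2}y^{-c_q})^{\eta^2t^2}\le\Lambda^{-c_q\eta^2t^2/2}\le(np)^{-c_q\eta^2C_0/2}.$$

Take $C_0$ large and set $\mathcal G_t=\mathcal G\cap\{\max_aH_a<\eta^2t^2\}$.

For null $a$, the truncation bias satisfies

$$\sqrt n\,|EY_a1\{|Y_a|\le\tau\}|\le\sqrt nK\tau^{1-q/2}=Kty^{-2c_q}=o(t).$$

The terms above $\tau$ contribute at most $\sqrt{H_aV_a}$ to $\sqrt n|\bar Y_a|$. Put $Q=\max(1,\hat v_a)^{1/2}$. By Lemma 2 and (4), both $\sqrt{V_a}/\sigma_a$ and $\beta_a/\sigma_a$ are at most $(1+o(1))Q$ on $\mathcal G$, and $\sqrt n|u_iu_j|=o(t)$. Therefore, on $\mathcal G_t$,

$$\sqrt n|\hat r_a|\le(\beta_a/\sigma_a)\sqrt n|\bar X_a|+(\eta+o(1))tQ.$$

Suppose that $T_a>t$. Since $W_a\ge Q/\sqrt3$, we have $tQ<\sqrt{3n}|\hat r_a|$, and so

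$$(1-2\eta)|\hat r_a|\le(\beta_a/\sigma_a)|\bar X_a|.$$

As $\beta_a/\sigma_a\le C$, the first claim follows. If $|\hat r_a|>\eta$, it implies the second, because $t=o(\sqrt n)$. If $|\hat r_a|\le\eta$, then $W_a\ge(1-\eta)Q$, and the last display gives $\sqrt n|\bar X_a|\ge(1-2\eta)(1-\eta)(1-o(1))t>(1-\delta)t$. □

The next lemma is the source of the transition at $s\asymp p$. Put $\nu=\max(s,p)$ and $\alpha=2+2/(q-4)$.

**Lemma 4.** *For a null pair $a$ and $0<\gamma\le1$, at most $C\nu\gamma^{-\alpha}$ pairs $a'$ satisfy $|EY_aY_{a'}|>\gamma$. For Gaussian $F$ this holds with $\nu=s$.*

*Proof.* Let $d_i$ be the number of nonzero entries in row $i$ of $R^0$. Relabel the variables so that $d_1\ge\dots\ge d_p$, and note that $\sum_id_i\le s+p$. The correlation matrix of $(Z_j)_{j>i}$ has absolute row sums at most $d_i$, and hence spectral norm at most $d_i$. For $\zeta\in L^2$ and $b_j=E\zeta Z_j$,

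$$\sum_{j>i}b_j^2=E\Big(\zeta\sum_{j>i}b_jZ_j\Big)\le\|\zeta\|_{L^2}\Big(d_i\sum_{j>i}b_j^2\Big)^{1/2},$$

so $\sum_{j>i}b_j^2\le d_iE\zeta^2$. Apply this to $\zeta=Y_aZ_i1\{|Z_i|\le M\}$ and sum over $i$:

$$\sum_{i<j}\big(EY_aZ_iZ_j1\{|Z_i|\le M\}\big)^2\le\kappa M^2(s+p).$$

By Hölder's inequality, $E|Y_aZ_iZ_j|1\{|Z_i|>M\}\le KM^{4-q}$. Choose $M$ to make this equal to $\gamma/2$. The number of pairs in question is then at most $4\kappa M^2(s+p)/\gamma^2\le C\nu\gamma^{-\alpha}$.

For Gaussian $F$ and null $a=(k,l)$, we have $EY_aZ_iZ_j=r_{ki}r_{lj}+r_{kj}r_{li}$. Each row of $R^0$ has squared norm at most $\|R^0\|\le1+\sqrt s$, since $(R^0)^2\preceq\|R^0\|R^0$. Thus $\sum_{a'}(EY_aY_{a'})^2\le2(1+\sqrt s)^2\le6s$. □

Let $\mathcal N(t)$ be the number of null pairs with $T_a>t$. We bound it by counting tuples, in the spirit of Schmidt et al. (1995).

**Lemma 5.** *Let $C_0h\le t^2\le7\log p$. For null $a$,*

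$$E\,\hat r_a^21\{T_a>t\}1_{\mathcal G_t}\le Cn^{-1}e^{-(1-5\delta)t^2/2}. \tag{5}$$

*There is $C_1$ such that, for integers $1\le m\le\log\Lambda$ and real $j\ge C_1\nu m^{\alpha+1}$,*

$$P\big(\{\mathcal N(t)\ge j\}\cap\mathcal G_t\big)\le\Big(\frac{2p^2}je^{-(1-5\delta)t^2/2}\Big)^m. \tag{6}$$

*Proof.* Put $u=(1-\delta)t\ge\sqrt2$. A centered variable $\zeta$ that is uniformly bounded by $o(1)$ satisfies

$$Ee^\zeta\le\exp\{(1+o(1))E\zeta^2/2\}.$$

This applies to $u/\sqrt n$ times any signed sum of $m$ of the $X_a$, because such a variable is bounded by $2my^{-c_q}=o(1)$.

For $z\ge u$ we have $z^2\le u^2e^{u(z-u)}$. Hence

$$E\,n\bar X_a^21\{\sqrt n|\bar X_a|>u\}\le2u^2e^{-(1-o(1))u^2/2},$$

and (5) follows from Lemma 3.

Call two null pairs *neighbors* if they coincide or if $|EY_aY_{a'}|>\delta/m$. By Lemma 4, each has at most $C_1\nu m^\alpha/2$ neighbors for a suitable $C_1$. Since $\|Y_a1\{|Y_a|>\tau\}\|_{L^2}\le\sqrt K\tau^{1-q/4}=o(1/m)$, non-neighbors satisfy $|EX_aX_{a'}|\le2\delta/m$.

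Let $a_1,\dots,a_m$ be pairwise non-neighbors and let $e_1,\dots,e_m$ be signs. The variance of $\sum_ke_kX_{a_k}$ is at most $(1+2\delta)m$. The exponential Markov inequality gives

$$P\big(e_k\sqrt n\bar X_{a_k}>u\text{ for all }k\big)\le e^{-mu^2+(1+3\delta)mu^2/2}\le e^{-(1-5\delta)mt^2/2}.$$

There are at most $(2N)^m\le p^{2m}$ such ordered signed tuples. On $\{\mathcal N(t)\ge j\}\cap\mathcal G_t$, the displayed event occurs for at least $(j/2)^m$ of them. Indeed, by Lemma 3 we may pick the pairs successively from at least $j$ candidates, and earlier picks exclude at most $j/2$. Markov's inequality proves (6). □

**Proof of Theorem 1.** Take $A\ge C_0$ and put $J=A\nu$. All levels in (3) lie in the range of Lemma 3. Let $\mathcal G^*$ be the intersection of $\mathcal G$ with the events $\mathcal G_{t_j}$ for $j=J,2J,4J,\dots\le p^2$. Then $P(\mathcal G^{*c})\le C(np)^{-3}\log p$. The loss never exceeds $4p^2$, so $\mathcal G^{*c}$ contributes $o(1/n)$ to the risk.

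*The null pairs.* We claim that

$$E\Phi1_{\mathcal G^*}\le\frac{Cs}n(1+he^{-L}). \tag{7}$$

If $J\ge N$, then $p^2\le Cs$ and (7) follows from Lemma 2. Suppose that $J<N$. We have $\ell_J=\log(p^2)\in[L,2L]$ if $s\le p$, and $\ell_J=L-\log A$ otherwise. In both cases

$$(2+\theta)L\le t_J^2\le C(L+h).$$

Let $\mathcal B$ be the event that some null pair has $\pi(a)>J$ and $T_a>t_{\pi(a)}$. Then

$$\Phi\le\sum_{a\notin S}\hat r_a^21\{T_a>t_J\}+\frac{t_J^2}n1_{\mathcal B}\sum_aW_a^2. \tag{8}$$

By (5), the first sum has expectation on $\mathcal G^*$ at most $Cp^2e^{-L}/n=Cs/n$.

On $\mathcal B$ there is $i>J$ with $\mathcal N(t_i)\ge i-s/2\ge i/2$. Hence $\mathcal N(t_j)\ge j/4$ for some $j\in\{2J,4J,\dots\}$ with $j\le p^2$. There are at most $2L$ such values of $j$, and each has $\ell_j=\log(p^2/j)$. Apply (6) with

$$m=\Big\lfloor\min\Big\{\log\Lambda,\ \Big(\frac j{4C_1\nu}\Big)^{1/(\alpha+1)}\Big\}\Big\rfloor,$$

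which is positive for large $A$. We obtain

$$P\big(\{\mathcal N(t_j)\ge j/4\}\cap\mathcal G^*\big)\le\big(8e^{\ell_j-(1+\theta/4)(\ell_j+Ah)}\big)^m\le e^{-m(\theta\ell_j+Ah)/4}.$$

Let $D=1+2\omega'$. We check that this is at most $e^{-DL}$ once $A\ge A_0(q,K,\theta)$. If the minimum defining $m$ is $\log\Lambda$, then

$$mAh/4\ge A\log(np)/8\ge AL/16\ge DL.$$

Otherwise, since $j/\nu\ge A$ is large, we have $m\ge(8D/\theta)\log(j/\nu)$ and $\log(j/\nu)\ge1$. Consequently

$$m(\theta\ell_j+Ah)/4\ge2D\{\ell_j+\log(j/\nu)\}=2D\log(p^2/\nu)\ge DL.$$

It follows that $P(\mathcal B\cap\mathcal G^*)\le2Le^{-DL}\le2e^{-2\omega'L}$. By Hölder's inequality and Lemma 2, the last term of (8) has expectation on $\mathcal G^*$ at most

$$C(L+h)p^2e^{-2L}/n=Cs(L+h)e^{-L}/n.$$

This proves (7).

*The support.* Let $\bar\ell=(2s^{-1}\sum_{j\le s/2}\ell_j^{\omega'})^{1/\omega'}$. Hölder's inequality for the sum over $S$, followed by Jensen's inequality and Lemma 2, gives

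$$E\,1_{\mathcal G}\sum_{a\in S}W_a^2t_{\pi(a)}^2\le\frac s2(\kappa+o(1))(2+\theta)(\bar\ell+Ah).$$

Combining this with (7), Lemmas 1 and 2, and $\varepsilon\le n^{-1/2}$ yields

$$\Big\{\frac ns\mathcal R_q(\hat R,s)\Big\}^{1/2}\le\big\{(\kappa+o(1))(2+\theta)(\bar\ell+Ah)\big\}^{1/2}+C(1+he^{-L})^{1/2}. \tag{9}$$

Since $\bar\ell\le2\log p$ and $h=o(\log p)$, part b follows. So does part a for $s\le p$, where $\log p\le L$.

For $s>p$, use $\ell_j\le L+\log(s/j)+\log(Ap)1\{j\le Ap\}$ and $\log(Ap)=L+\log(As/p)$. Minkowski's inequality and the finiteness of $\int_0^1\log^{\omega'}(1/x)\,dx$ give

$$\bar\ell\le L+C+(2Ap/s)^{1/\omega'}\{L+\log(As/p)\}.$$

This is $O(L+1)$ in general, and at most $(1+o(1))L+C$ if $s/p\to\infty$. Parts a and c now follow from (9). □

The lower bounds rest on a change of measure. Parts b and c use it to trade accuracy at one distribution against risk at others, as in Brown and Low (1996).

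**Lemma 6.** *Suppose that, under $P_1$, $\log(dP_1/dP_0)$ has mean $(1+o(1))\mathcal I$ and variance $O(\mathcal I)$, where $n\mathcal I\to\infty$. Then, uniformly over events $\mathcal E$ determined by $n$ independent draws,*

$$P_1(\mathcal E)\le e^{(1+o(1))n\mathcal I}P_0(\mathcal E)+o(1).$$

*Proof.* By Chebyshev's inequality, the log likelihood ratio of the sample exceeds its mean by more than $(n\mathcal I)^{2/3}$ with $P_1$-probability $o(1)$. Change measure on the complementary event. □

**Proof of Theorem 2.** Fix $\eta\in(0,1/4)$. In each part we let $\eta\downarrow0$ after $n\to\infty$. Let $\xi$ equal $\sqrt\kappa$ with probability $1/\kappa$ and $0$ otherwise, so that $E\xi^2=1$ and $E\xi^4=\kappa$. Lemma 6 is applied to the underlying variables of each construction, of which the observations are fixed functions.

*Part a.* Put

$$m=\max(1,\lfloor\eta s/p\rfloor),\quad p'=\lfloor p/m\rfloor,\quad g=2m^2,\quad k=\Big\lfloor\frac{s-p'm(m-1)}g\Big\rfloor,\quad r^2=\frac{2\kappa(1-\eta)L}n.$$

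Since $s=o(p^2)$, we have $p'\to\infty$, $kg\ge(1-2\eta)s$ and $k\le2p'/\eta$. Consider graphs on $p'$ vertices with at most $k$ edges and maximum degree at most $\Delta=\lceil8/\eta\rceil$. In such a graph at most $p'/2$ vertices have degree $\Delta$. If it has fewer than $k$ edges, there are therefore at least $p'^2/10$ admissible ways to add an edge.

For such a graph $H$, with adjacency matrix $A_H$, let $G\sim N(0,I+rA_H)$, $G'\sim N(0,I_p)$ and $\xi$ be independent. This is legitimate because $r\Delta\to0$. Assign $m$ coordinates to each vertex $v$, and for these set

$$Z_i=\xi\big(\sqrt{1-\eta}\,G_v+\sqrt\eta\,G_i'\big).$$

Set $Z_i=\xi G_i'$ for any remaining coordinates. The resulting law $P_H$ lies in $\mathcal F_q(s)$ and is Gaussian if $\kappa=1$. Each potential edge $e$ corresponds to a set $\Gamma_e$ of $g$ matrix entries. These sets are disjoint, and the correlations on $\Gamma_e$ equal $(1-\eta)r1\{e\in H\}$.

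Adding an edge changes the whitened covariance of $G$ by a rank two matrix with eigenvalues $\mu_{1,2}=\pm(1+o(1))r$. Given $\xi\ne0$, the log likelihood ratio of $(\xi,\xi G,G')$ is distributed, under the larger graph, as

$$\frac12\sum_{i=1}^2\{\mu_iU_i^2-\log(1+\mu_i)\},$$

with $U_1,U_2$ independent standard normal. It is zero when $\xi=0$. So Lemma 6 applies with $\mathcal I=r^2/(2\kappa)$.

We may assume that $\mathcal R_q(\tilde R,s)\le sr^2$, as otherwise the bound already holds. Let $\mathcal E_e$ be the event that the entries of $\tilde R$ on $\Gamma_e$ have Euclidean norm above $\eta r\sqrt g$. If $H_0$ has $k-1$ edges, the risk bound at $P_{H_0}$ gives $\sum_{e\notin H_0}P_{H_0}(\mathcal E_e)\le s/(\eta^2g)$. Since $gp'^2/10\ge p^2/20$, the average of $P_{H_0+e}(\mathcal E_e)$ over admissible $e$ is at most

$$20\eta^{-2}e^{(1-\eta+o(1))L}s/p^2+o(1)=o(1).$$

Now draw $H$ uniformly among the graphs with $k$ edges, and draw $e$ uniformly from $H$. Given $H-e$, the edge $e$ is uniform over the admissible additions. Hence $P_H(\mathcal E_e)$ has average $o(1)$. Outside $\mathcal E_e$ the loss on $\Gamma_e$ is at least $(1-2\eta)^2gr^2$. The average risk is thus at least $(1-o(1))(1-2\eta)^3sr^2$, which proves part a.

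*Part b.* By passing to subsequences, assume that $k=\lceil s/p\rceil$ is constant and that $\log s/\log p$ converges. If the limit is zero, part a suffices. Suppose that it is positive.

Let $d$ be the largest integer with $2^{d+1}\le\eta s/k$, and put

$$M=\Big\lfloor\frac s{k2^{d+1}}\Big\rfloor\le\frac2\eta,\qquad g=M2^{d+1},\qquad B=\lfloor2p/g\rfloor.$$

Then $(1-\eta)s\le kg\le s$ and $B\ge2$. Under $P_0$, let $\xi$, uniform signs $e_1,\dots,e_B,f_1,\dots,f_M$, and a uniform $\phi\in\{0,1\}^d$ be independent. With the Walsh characters $\chi_u=(-1)^{\langle u,\phi\rangle}$, take as coordinates the $Bg/2\le p$ variables

$$\xi e_if_l\chi_u,\qquad i\le B,\quad l\le M,\quad u\in\{0,1\}^d.$$

Each remaining coordinate is $\xi$ times a new independent sign. The coordinates are uncorrelated, and $P_0\in\mathcal F_q(0)$.

Let $\Psi$ be the orthonormal family of functions $e_ie_{i'}\chi_u$ with $i<i'$. It has $\binom B22^d\asymp e^L$ members. For each $\psi\in\Psi$, exactly $g$ ordered pairs of coordinates have product $\xi^2\psi$. Define $r>0$ by

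$$\frac{nr^2}{2\kappa}=L+\frac{1-\eta}k\log s,$$

so that $r\to0$. For a subset $U\subset\Psi$ of size $k$, let $P_U$ have density

$$1+r1\{\xi\ne0\}\sum_{\psi\in U}\psi$$

with respect to $P_0$. The law of $\xi$ is unchanged and the coordinates remain centered. By orthogonality, exactly $kg$ off-diagonal correlations equal $r$ and the others vanish. So $P_U\in\mathcal F_q(s)$. A Taylor expansion shows that Lemma 6 applies with $\mathcal I=kr^2/(2\kappa)$.

Under $P_U$, the variable $\xi^2\psi$ is bounded by $\kappa$, has second moment $\kappa$, and has mean $r1\{\psi\in U\}$. Let $\hat U$ collect the $\psi$ for which its sample mean exceeds $(1-\eta')r$. We have $nr^2/(2\kappa)\ge(1+c)L$ for some $c>0$. For a small fixed $\eta'>0$, Bernstein's inequality and a union bound therefore give $P_U(\hat U=U)\to1$, uniformly in $U$.

Let $\mathcal E=\{\|\tilde R-I\|_F>\eta r\sqrt{kg}\}$. Since $\tilde R$ is calibrated, Markov's inequality gives $P_0(\mathcal E)\le p^{o(1)}/s$. Apply Lemma 6 to the disjoint events $\mathcal E\cap\{\hat U=U\}$:

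$$\binom{|\Psi|}k^{-1}\sum_UP_U(\mathcal E)\le Ce^{-kL}\cdot e^{kL}s^{1-\eta}p^{o(1)}P_0(\mathcal E)+o(1)\le s^{-\eta}p^{o(1)}+o(1)\to0.$$

Outside $\mathcal E$, the loss under $P_U$ is at least $(1-\eta)^2kgr^2\ge(1-\eta)^3sr^2$. This proves part b.

*Part c.* Fix $0<c<\kappa-1$. Let $m$ be the largest even integer with $g=m(m-1)\le s$, so that $g\sim s$. With probability $w$, let the first $m$ coordinates all equal $\sqrt{c(m-1)}$ times one uniform sign. Otherwise let them form a uniformly chosen sign vector with sum zero. The other coordinates are independent signs.

The covariance between two of the first $m$ coordinates is

$$wc(m-1)-\frac{1-w}{m-1}.$$

It vanishes at $w_0=\{1+c(m-1)^2\}^{-1}$ and equals $r$ at $w_1=w_0\{1+(m-1)r\}$. Take $r^2=2c(1-\eta)\log s/n$. Then $(m-1)r\to0$, because $s\log p=o(n)$.

For both values of $w$, the variances tend to $1$, and the moments $EZ_i^2Z_j^2$ within the block, including those with $i=j$, tend to $1+c<\kappa$. The corresponding laws therefore satisfy $P_0\in\mathcal F_4(0)$ and $P_1\in\mathcal F_4(s)$. Their likelihood ratio is that of two Bernoulli laws, so Lemma 6 applies with $\mathcal I=r^2/(2c)$.

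For $\mathcal E=\{\|\tilde R-I\|_F>\eta r\sqrt g\}$, calibration gives $P_0(\mathcal E)\le p^{o(1)}/s$. Hence $P_1(\mathcal E)\le s^{-\eta}p^{o(1)}+o(1)\to0$, and the risk at $P_1$ is at least $(1-\eta-o(1))^2sr^2$. Letting $c\uparrow\kappa-1$ completes the proof. □

**Proof of Corollary 1.** If $s$ is known, use $\ell_j=L$ for all $j$. The proof of Theorem 1 applies with the last term of (8) absent, and gives (9) with $\bar\ell=L$. As $\theta$ is arbitrary, Theorem 2a shows that the minimax risk is $(2+o(1))\kappa sL/n$.

Statement i) now follows from Theorems 1b and 2b. In ii), sufficiency is Theorem 1c. For necessity, apply Theorem 2b along a subsequence on which $s/p$ is bounded.

For iii), Lemmas 4 and 5 hold with $\nu=s$. The proof of Theorem 1, with $J=As$ and $\ell_j=\log(p^2/j)$, then gives (9) over the Gaussian class with $\kappa=1$ and $\bar\ell\le L+C$. Taking $s=2$ shows that this estimator is calibrated over that class, and Theorem 2a supplies the matching lower bound. □
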